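# Age of Information and Obsolete Packets in Multiaccess Networks with I.I.D. Path Delays: Sharp Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ sources that share a slotted channel to an access point. The access point forwards their updates over a network with independent and identically distributed (i.i.d.) delays, so a packet can be overtaken and become obsolete. For every delay distribution with finite mean, we prove that every stationary causal policy satisfies $\Delta+W\ge 1/(2\lambda)+\mathbb E[D]$, even if it has feedback from the destination. Here $\Delta$ is the average age of information (AoI) of a source, $\lambda$ is its throughput, $D$ is the delay, and $W$ is the mean time that a packet spends in the network after becoming obsolete. Periodic transmission of fresh packets gives equality, so round-robin minimizes the average of $\Delta+W$ on an error-free channel. For geometric delays, this gives a sharp linear tradeoff between AoI and the fraction of obsolete packets. For feedback-free policies and log-convex delay densities, with any erasure probability, we show that periodic schedules trace the Pareto frontier between these two quantities. We also give explicit conditions under which round-robin minimizes the AoI alone among feedback-free policies.

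## I. Introduction

The age of information measures how old the newest update available at a destination is [2]. When updates travel over many paths, a slow packet need not delay the information, because a later packet can overtake it. The overtaken packet is then obsolete, and the resources spent on it are wasted.

Kam *et al.* [3] computed the average age and studied this waste for Poisson updates and exponential servers. Networks of parallel servers were analyzed further in [4]. For renewal input, the average age of the infinite-server queue was obtained in [5], and in discrete time in [6]. These formulas rely on independent inter-update times, which a multiaccess protocol or a feedback loop generally does not produce.

A second line of work concerns scheduling. Serving the source with the largest age is optimal in several symmetric systems [7], [8], and [8] also gives near-optimal policies for finitely many servers. The forwarding network in [9] has a fixed transmission delay for each destination. These results do not account for the cost of obsolete packets.

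Kosta, Pappas, Ephremides, and Angelakis [1] combined the two settings. They compared round-robin, work-conserving, and random access, and then placed an infinite-server network with geometric delays behind the access point. Their stated aims were to minimize the average AoI over all policies and to keep the percentage of obsolete packets small. Their simulations of round-robin show a tradeoff between age and waste. This leaves open what the best tradeoff is, and whether another access policy improves on round-robin.

Regular schedules are usually proved optimal by convexity or multimodularity [10]. That argument does not apply directly here. The time until a packet is delivered or overtaken is a *concave* function of the inter-update times, so at a given rate the periodic schedule maximizes its mean among feedback-free schedules.

### A. Contribution

All policies below are stationary. The lower bounds hold for any arrival process at the sources, with or without packet replacement. Statements that a bound is attained assume fresh packets.

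1. **A bound for all causal policies (Theorem 1).** For any i.i.d. delays, the average age is at least half the mean inter-update time plus the mean time until a packet is delivered or overtaken. Periodic transmission gives equality. On an error-free channel with finite mean delay, round-robin therefore minimizes age plus wasted network time per packet (Corollary 1).

2. **The age alone (Theorem 2).** Suppose that the delay in excess of its minimum has a nonincreasing density, and allow unacknowledged erasures. Round-robin minimizes the average age among feedback-free policies once $N$ exceeds an explicit threshold. It does so for every $N$ if at least half of the transmissions arrive with the minimum delay.

3. **The model of [1] (Theorem 3).** Let the delays be geometric with mean $1/k$, and let $\omega$ be the fraction of obsolete packets. We find the minimum of $\Delta+\omega/k$ over causal policies on an error-free channel, and over feedback-free policies with unacknowledged erasures. With acknowledged fading of success probability $p$, we find it to within $(1-p)/(2p)$ slots.

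4. **The Pareto frontier (Theorem 4).** For log-convex delay densities and any erasure probability, a feedback-free schedule whose obsolete fraction is at most that of a periodic schedule cannot have a smaller age.

To our knowledge, the first bound was previously available only for renewal input, where it follows from [5], [6]. Our main tool is a sample-path inequality, obtained by deforming a periodic schedule into the given one.

## II. System Model

Time is measured in slots. The access point (AP) decodes at most one packet per slot. A transmission that does not collide succeeds with probability $p\in(0,1]$, independently of the past. Each decoded packet is assigned its own server, as in [1].

Fix a source. It sends packets at times $s_j$, $j\in\mathbb Z$, with gaps $X_j=s_j-s_{j-1}>0$. Packet $j$ reaches the destination at time $s_j+D_j$. The delays $D_j\in[0,\infty]$ are i.i.d. with distribution function $F$. We write $\bar F=1-F$ and $F(\infty)=\mathbb P(D<\infty)>0$. Except in Theorem 3, the bounds for a single source do not require integer times.

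We assume that $(X_j,D_j)_j$ is stationary and ergodic with $\mathbb E[X]<\infty$, and we write $\lambda=1/\mathbb E[X]$. Cyclic schedules are included by choosing the starting index at random. A subscript $i$ identifies the source when needed.

Channel errors can be counted in two ways.

- *Acknowledged fading.* Only decoded packets are counted. Then $F(\infty)=1$ and $\sum_i\lambda_i\le p$.
- *Unacknowledged erasures.* The schedule is collision-free and every transmission is counted, with $D_j=\infty$ for an erased packet. Then $F(\infty)=p$ and $\sum_i\lambda_i\le1$.

We consider two classes of policies.

- *Causal.* The policy may use the entire past, including all deliveries at the destination. Thus $X_j$ is independent of $(D_j,D_{j+1},\dots)$. Until packet $j$ is delivered, the system evolves as it would if $D_j$ were infinite.
- *Feedback-free.* The sequence $(X_j)$ is independent of the sequence $(D_j)$.

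Under the first way of counting, the three access policies of [1] are feedback-free, because none of them observes the network behind the AP.

Define

$$
B_j=\min_{l>j}\,(s_l-s_j+D_l),\qquad M_j=\min(D_j,B_j). \tag{1}
$$

Thus $B_j$ is the time from $s_j$ until a later packet arrives, and $B_j=X_{j+1}+M_{j+1}$. We call $M_j$ the *effective delay*. Packet $j$ is *obsolete* if $B_j<D_j<\infty$. This agrees with [1] when packets leave the source in the order of their generation.

We measure waste by

$$
\omega=\mathbb P(B_j<D_j\mid D_j<\infty),\qquad W=\mathbb E[(D_j-B_j)^+].
$$

The first quantity is the obsolete fraction of the packets that arrive. The second is used only when $\mathbb E[D]<\infty$, and then $W=\mathbb E[D]-\mathbb E[M]$.

We compute the age as if packet $j$ were generated at time $s_j$. Waiting in a source queue can only increase the age, so our lower bounds apply to both queue disciplines of [1]. The age is averaged over continuous time. When all times and delays are integers, sampling it at integer times lowers the average by $1/2$.

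## III. Age of Information Analysis

The area under the age curve is the measure of the pairs $s<t$ for which no packet sent in $[s,t]$ has arrived by time $t$. For $s\in(s_{j-1},s_j]$, this condition reads $t<s_j+M_j$. Hence, as in [5],

$$
\Delta=\lambda\,\mathbb E\!\left[\tfrac12X_j^2+X_jM_j\right]. \tag{2}
$$

We assume $\Delta<\infty$, since otherwise all our lower bounds hold trivially. In particular, $\mathbb E[X^2]<\infty$.

A star denotes the periodic schedule with period $\tau$, so that

$$
M^*(\tau)=\min_{l\ge0}(l\tau+D_l),\qquad \Delta^*(\tau)=\frac{\tau}{2}+\mathbb E[M^*(\tau)].
$$

The expectation is finite. Indeed, if $F(d)>0$, the first index with $D_l\le d$ is geometrically distributed.

### A. A Sample-Path Inequality

Fix $\tau>0$ and consider packets $1,\dots,n$. In this construction we replace $D_n$ by $0$. For $0\le\theta\le1$ and $0\le j\le n$, put

$$
\xi_j=s_j-s_0-j\tau,\qquad s_j(\theta)=j\tau+\theta\xi_j .
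$$

The schedule $s(0)$ is periodic, and $s(1)$ is a translate of the given schedule. Define

$$
R_m(\theta)=\min_{m\le l\le n}\{s_l(\theta)+D_l\},
$$

and let $K_m(\theta)$ be the largest index that attains the minimum. Finally, set

$$
M_m(\theta)=R_m(\theta)-s_m(\theta),\qquad B_m(\theta)=R_{m+1}(\theta)-s_m(\theta),
$$

the latter for $m<n$. These functions are finite, concave, and piecewise linear. A prime on them denotes the derivative in $\theta$. Note that

$$
M_m(1)=\min(M_m,s_n-s_m),\qquad B_m(1)=\min(B_m,s_n-s_m), \tag{3}
$$

and that $B_m(\theta)\ge(1-\theta)\tau+\theta X_{m+1}>0$.

**Lemma 1.** *For every realization of the gaps and delays,*

$$
\sum_{m=1}^n(X_m-\tau)\left[\frac{X_m-\tau}{2}+M_m(1)-M_m(0)\right]
\ge\frac12\sum_{j=1}^{n-1}\int_0^1\mathbf 1\{D_j<B_j(\theta)\}\,B_j'(\theta)^2\,d\theta . \tag{4}
$$

*Proof.* Write $x_m=X_m-\tau=\xi_m-\xi_{m-1}$. For all but finitely many $\theta$, we have $M_m'=\xi_{K_m}-\xi_m$. The left side of (4) is therefore the integral over $\theta$ of

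$$
\sum_m x_m\xi_{K_m}-\sum_m x_m\left(\xi_m-\frac{x_m}{2}\right)=\sum_m x_m\xi_{K_m}-\frac{\xi_n^2}{2}.
$$

Let $j_1<\dots<j_u=n$ be the indices with $K_j=j$, and put $j_0=0$. Then $K_m=j_v$ whenever $j_{v-1}<m\le j_v$. Since $\xi_0=0$, the last expression equals

$$
\sum_{v=1}^u(\xi_{j_v}-\xi_{j_{v-1}})\,\xi_{j_v}-\frac{\xi_n^2}{2}
=\frac12\sum_{v=1}^u(\xi_{j_v}-\xi_{j_{v-1}})^2 .
$$

An index $1\le j<n$ is in the list exactly when $D_j<B_j(\theta)$. Its successor in the list is $K_{j+1}$, and $\xi_{K_{j+1}}-\xi_j=B_j'$. Dropping the term $v=1$ gives (4). ∎

Lemma 1 is a monotonicity property of the running minimum, in the spirit of Tanaka's inequality for reflected paths [11].

### B. Causal Policies

**Theorem 1.** *For every delay distribution and every stationary causal policy,*

$$
\Delta\ge\frac1{2\lambda}+\mathbb E[M]. \tag{5}
$$

*If $\mathbb E[D]<\infty$, this is equivalent to*

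$$
\Delta+W\ge\frac1{2\lambda}+\mathbb E[D]. \tag{6}
$$

*Equality holds for every periodic schedule.*

*Proof.* Take $\tau=\mathbb E[X]$. The variable $M_m(0)$ is a bounded function of $D_m,\dots,D_{n-1}$, so by causality it is independent of $X_m$. Hence

$$
\mathbb E[(X_m-\tau)M_m(0)]=0 .
$$

The right side of (4) is nonnegative. Taking expectations and using $M_m(1)\le M_m$, we obtain

$$
\frac12\operatorname{Var}(X)+\mathbb E[X_jM_j]\ge\frac{\tau}{n}\sum_{m=1}^n\mathbb E[M_m(1)] .
$$

By (3), stationarity, and monotone convergence, the right side tends to $\tau\,\mathbb E[M]$. Adding $\tau^2/2$ and dividing by $\tau$ gives (5). For constant gaps, equality follows from (2). ∎

Packet $j$ is newer than the freshest delivered packet for exactly $M_j$ time units. By Little's law, $L=\lambda\,\mathbb E[M]$ is the mean number of such packets, which is a form of version age [12]. Theorem 1 can thus be written as

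$$
\lambda\Delta\ge L+\tfrac12 .
$$

The independence assumption cannot be dropped. In the first-come-first-served M/M/1 queue, the delay of a packet depends on the preceding gaps. With service rate $\mu$ and load $\rho$, the formula of [2] gives

$$
\Delta-\frac1{2\lambda}-\mathbb E[M]=\frac1\mu\left(\frac1{2\rho}-\rho\right),
$$

which is negative for $\rho>1/\sqrt2$.

### C. Feedback-Free Policies

Theorem 1 discards the right side of (4). For feedback-free policies, we use that term to offset the concavity of the effective delay. We make the following assumption.

**(A)** $F$ has a density $f$ on $(0,\infty)$. Atoms at $0$ and at $\infty$ are allowed.

Adding a constant to all delays adds that constant to $\Delta$ and leaves $\omega$ unchanged. Delays may therefore be measured from their minimum value.

Choose the time unit so that $\tau=1$. For $m\le j<n$, define the following functions of $\theta$:

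$$
y_{mj}=R_{j+1}(\theta)-s_m(\theta),\qquad P_{mj}=\prod_{l=m}^{j-1}\bar F(y_{lj}),\qquad A_j=\sum_{m=1}^jP_{mj}.
$$

Inside integrals over $\theta$, we abbreviate $B_j(\theta)$ to $B_j$. Since $y_{lj}\ge B_j(\theta)$, we have

$$
A_j\le \frac1{F(B_j(\theta))},\qquad 1-\theta\le\min\{B_j(\theta),1\}. \tag{7}
$$

For functions $g_j(\theta)$, write

$$
\mathcal I_n[g_j]=\frac1n\sum_{j=1}^{n-1}\mathbb E\int_0^1B_j'(\theta)^2g_j(\theta)\,d\theta .
$$

**Lemma 2.** *Assume (A) and a feedback-free policy. Then*

$$
\frac1n\sum_{m=1}^n\mathbb E\big[M_m(0)+M_m'(0)-M_m(1)\big]=\mathcal I_n\big[(1-\theta)f(B_j)A_j\big]. \tag{8}
$$

*If $f$ is also positive and log-convex on $(0,\infty)$, and $r=f/\bar F$ is the hazard rate, then*

$$
\frac1n\sum_{m=1}^{n-1}\mathbb E\big[F(B_m(0))+f(B_m(0))B_m'(0)-F(B_m(1))\big]\ge\mathcal I_n\big[(1-\theta)f(B_j)A_j\,r(B_j)\big]. \tag{9}
$$

*Proof.* See Appendix A. ∎

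Let $M^*=M^*(1)$ and $\Delta^*=\Delta^*(1)$. Let $K$ be the index that attains $M^*$, which is almost surely unique under (A). Put

$$
B^*=1+M^*,\qquad \alpha=\tfrac12+\mathbb E[K].
$$

With $x_m=X_m-1$, we have

$$
\tfrac12X_m^2+X_mM_m(1)=\tfrac12+x_m+x_mM_m(0)+M_m(1)+x_m\left[\tfrac12x_m+M_m(1)-M_m(0)\right].
$$

Average this identity over $m$ and take expectations. By (2) and (3), the left side is at most $\Delta\,\mathbb E[X]$. On the right side we use four facts.

- By Lemma 1 and the independence of $D_j$ and $B_j(\theta)$, the last term is at least $\mathcal I_n[F(B_j)/2]$.
- The term $M_m(1)$ is expanded by (8), where $M_m'(0)=x_{m+1}+\dots+x_{K_m(0)}$.
- The variables $M_m(0)$ and $K_m(0)$ are independent of the gaps.
- We have $K_m(0)-m\le M_m(0)\le\min_{l\ge0}(l+D_{m+l})$. By dominated convergence, the means of $K_m(0)-m$ and $M_m(0)$ tend to $\mathbb E[K]$ and $\mathbb E[M^*]$ as $n-m\to\infty$.

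Collecting terms gives, as $n\to\infty$,

$$
\mathbb E[X]\,(\Delta-\Delta^*)\ge\alpha\,(\mathbb E[X]-1)+\mathcal I_n\!\left[\tfrac12F(B_j)-(1-\theta)f(B_j)A_j\right]-o(1). \tag{10}
$$

An integrable log-convex density on $(0,\infty)$ is nonincreasing, so in that case $f(B_m(0))\le f(1)$. The same limits applied to (9) then give

$$
\mathbb E[F(B)]-\mathbb E[F(B^*)]\le\beta\,(\mathbb E[X]-1)-\mathcal I_n\big[(1-\theta)f(B_j)A_j\,r(B_j)\big]+o(1). \tag{11}
$$

Here $B$ is the variable in (1), and $\beta=\mathbb E[(K+1)f(B^*)]\in(0,\infty)$.

## IV. Round-Robin Scheduled Access

### A. Age Plus Wasted Network Time

**Corollary 1.** *Let $p=1$ and $\mathbb E[D]<\infty$. Every stationary causal policy satisfies*

$$
\frac1N\sum_{i=1}^N(\Delta_i+W_i)\ge\frac N2+\mathbb E[D],
$$

*and round-robin attains equality.*

*Proof.* Average (6) over the sources and use $N^{-1}\sum_i\lambda_i^{-1}\ge N/\sum_i\lambda_i\ge N$. Under round-robin, every source has period $N$. ∎

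Round-robin need not minimize either term separately. A policy that waits for each delivery before sending again has $W=0$.

For the age, let $N=4$ and let $D$ equal $0$ or $4$ with equal probabilities. Round-robin gives $\Delta=4$. The cyclic order $1,2,3,4,2,1,4,3$ gives each source alternating gaps of $3$ and $5$. The packets that end these gaps have mean effective delays $2$ and $7/4$, respectively, so (2) gives $\Delta=4-1/32$. In exchange, $W$ rises from $0$ to $1/8$.

### B. Age Alone

The example shows that the optimality of round-robin for the age alone requires a condition on the delays.

**Theorem 2.** *Assume (A), with an error-free channel or unacknowledged erasures. Round-robin minimizes $N^{-1}\sum_i\Delta_i$ among stationary feedback-free policies if either of the following conditions holds.*

*(a) $2\min(x,N)f(x)\le F(x)^2$ for all $x>0$. This holds for every $N$ if $f$ is nonincreasing and $F(0)\ge1/2$.*

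*(b) The density $f$ is nonincreasing and $N\ge7x_0/F(x_0)^2$, where $x_0>0$ is such that $4xf(x)\le F(x)^2$ for all $x\ge x_0$.*

A number $x_0$ as in (b) always exists, because $xf(x)\to0$ for a nonincreasing integrable $f$. Neither condition requires the delay to have a finite mean.

*Proof.* Take $N$ slots as the time unit. It suffices to show that the term $\mathcal I_n$ in (10) is nonnegative. In the original units, (10) then gives

$$
\Delta_i-\Delta^*(N)\ge\alpha N(1-N\lambda_i),
$$

and the right sides have a nonnegative sum because $\sum_i\lambda_i\le1$.

(a) By (7),

$$
(1-\theta)f(B_j)A_j\le\frac{\min(B_j,1)f(B_j)}{F(B_j)}\le\frac{F(B_j)}2 .
$$

Where $F(B_j)=0$, the hypothesis gives $f(B_j)=0$, so the integrand vanishes. For the last assertion of (a), a nonincreasing $f$ with $F(0)\ge1/2$ satisfies

$$
2xf(x)\le2F(x)-2F(0)\le2F(x)-1\le F(x)^2 .
$$

(b) Let $\varepsilon=x_0/N$. In the new units, $\varepsilon\le F(\varepsilon)^2/7\le1/7$. Condition on the gaps and fix $j$. Where $B_j(\theta)\ge\varepsilon$, the bracket in (10) is at least $F(B_j)/4$, by (7). If $X_{j+1}\ge\varepsilon$, this covers every $\theta$. Suppose therefore that $X_{j+1}<\varepsilon$.

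Consider a point of differentiability with $B_j(\theta)<\varepsilon$, and let $l=K_{j+1}(\theta)$. Then $s_l(\theta)-s_j(\theta)<\varepsilon<l-j$, so $B_j'=\xi_l-\xi_j<0$. Since $s_l>s_j$, we also have $|B_j'|\le l-j$. Consequently,

$$
(1-\theta)|B_j'|\le s_l(\theta)-s_j(\theta)\le B_j .
$$

Once $B_j$ falls below $\varepsilon$, it keeps decreasing. By (7) and $xf(x)\le F(x)$, the negative contribution to the integral is at most

$$
\int_{\{B_j<\varepsilon\}}|B_j'|\,\frac{B_jf(B_j)}{F(B_j)}\,d\theta\le\varepsilon .
$$

For $\theta<1-\varepsilon$, all interpolated gaps exceed $\varepsilon$. On the event $\{D_{j+1}\le\varepsilon\}$, which has probability at least $F(\varepsilon)$, we then have

$$
K_{j+1}=j+1,\qquad B_j\ge\varepsilon,\qquad |B_j'|=1-X_{j+1}\ge1-\varepsilon .
$$

The expected positive contribution is therefore at least

$$
\tfrac14(1-\varepsilon)^3F(\varepsilon)^2\ge\tfrac14\left(\tfrac67\right)^3F(\varepsilon)^2\ge\tfrac17F(\varepsilon)^2\ge\varepsilon .
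$$

Thus every summand of $\mathcal I_n$ is nonnegative. ∎

## V. Fading and the Fraction of Obsolete Packets

### A. Geometric Delays

We now take the network of [1]. Transmissions occur at integer times, and a decoded packet has a geometric delay on $\{1,2,\dots\}$ with mean $1/k$, where $0<k<1$.

**Theorem 3.**

*(a) With acknowledged fading, every stationary causal policy satisfies*

$$
\frac1N\sum_{i=1}^N\left(\Delta_i+\frac{\omega_i}{k}\right)\ge\frac N{2p}+\frac1k . \tag{12}
$$

*Consider the round-robin policy in which each source keeps the channel until it succeeds, sending a fresh packet at every attempt. It exceeds this bound by exactly $(1-p)/(2p)$, and so attains it when $p=1$.*

*(b) With unacknowledged erasures, every stationary feedback-free policy satisfies*

$$
\frac1N\sum_{i=1}^N\left(\Delta_i+\frac{\omega_i}{k}\right)\ge\frac{N(2-p)}{2p}+\frac1k , \tag{13}
$$

*and round-robin attains equality. Moreover, for every integer $\tau\ge1$, a source with $\omega\le\omega^*(\tau)$ has $\Delta\ge\Delta^*(\tau)$.*

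*Proof.* (a) Let $\tilde B_j$ be the value that $B_j$ would take if $D_j$ were infinite. It is integer-valued and independent of $D_j$. By causality,

$$
(D_j-B_j)^+=(D_j-\tilde B_j)^+ .
$$

The memoryless property gives $W=\omega/k$. Now (12) follows from (6) and $\sum_i\lambda_i\le p$.

Under the stated policy, the gaps of a source are i.i.d. with mean $N/p$ and variance $N(1-p)/p^2$, and $X_j$ is independent of $M_j$. Hence (2) gives

$$
\Delta=\frac N{2p}+\frac{1-p}{2p}+\frac{1-\omega}{k}.
$$

(b) The mean of a minimum is at most the minimum of the means. Conditioning on the delays therefore gives

$$
\mathbb E[B_0\mid(D_l)]\le\min_{l\ge1}\left(\frac l\lambda+D_l\right). \tag{14}
$$

In particular, $\mathbb E[B]$ and $\mathbb E[M]$ are finite. Since $B_j$ and $D_j$ are independent,

$$
\mathbb E[M]=(1-p)\,\mathbb E[B]+\frac{p(1-\omega)}{k},\qquad \mathbb E[B]=\frac1\lambda+\mathbb E[M].
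$$

Solving for $\mathbb E[M]$ and substituting in (5), we obtain

$$
\Delta\ge\frac{2-p}{2p\lambda}+\frac{1-\omega}{k}, \tag{15}
$$

with equality for periodic schedules. Averaging over the sources gives (13).

Finally, $\omega=\mathbb E[(1-k)^{B}]$. By (14) and Jensen's inequality,

$$
\omega\ge\mathbb E\left[(1-k)^{\min_{l\ge1}(l/\lambda+D_l)}\right].
$$

The right side is strictly decreasing in $1/\lambda$ and equals $\omega^*(\tau)$ at $1/\lambda=\tau$. Hence $\omega\le\omega^*(\tau)$ forces $1/\lambda\ge\tau$, and (15) gives $\Delta\ge\Delta^*(\tau)$. ∎

On an error-free channel, (12) fixes the price of the gain from path diversity. To bring the average age $g$ slots below $N/2+1/k$, a policy must have an average obsolete fraction of at least $kg$. Neither feedback nor the choice of access protocol or source queue discipline lowers this price.

### B. Log-Convex Delays

Without the memoryless property, the effective delay is no longer determined by $\lambda$ and $\omega$. We can still find the frontier for log-convex densities. This class contains all mixtures of exponential distributions, the Pareto distributions, and the gamma and Weibull distributions with shape parameter at most one.

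**Lemma 3.** *Assume (A), with $f$ positive and log-convex on $(0,\infty)$. Let $\tau=1$ and $c=\alpha/\beta$. Then*

$$
2f(x)\,\big(1-c\,r(x)\big)\le F(x)^2\qquad\text{for all }x>0 .
$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *Assume (A), with $f$ positive and log-convex on $(0,\infty)$ and any $F(\infty)\in(0,1]$. For every $\tau>0$ there is a constant $c_\tau>0$ such that every stationary feedback-free schedule, of any rate $\lambda$, satisfies*

$$
\Delta-\Delta^*(\tau)\ge c_\tau\,\lambda\,\big(\omega^*(\tau)-\omega\big).
$$

*In particular, the periodic schedule with period $\tau$ minimizes $\Delta$ in this class subject to $\omega\le\omega^*(\tau)$.*

*Proof.* Rescale time so that $\tau=1$, which preserves log-convexity. Subtract $c$ times (11) from (10). The terms in $\mathbb E[X]-1$ cancel, leaving

$$
\mathbb E[X](\Delta-\Delta^*)-c\big(\mathbb E[F(B)]-\mathbb E[F(B^*)]\big)
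\ge\mathcal I_n\!\left[\tfrac12F(B_j)-(1-\theta)A_jf(B_j)\big(1-c\,r(B_j)\big)\right]-o(1).
$$

The bracket is nonnegative. This is immediate where $c\,r(B_j)\ge1$, and elsewhere it follows from (7) and Lemma 3. Letting $n\to\infty$ shows that the left side is nonnegative. Since $\mathbb E[F(B)]=F(\infty)(1-\omega)$, the theorem follows. ∎

The function

$$
\omega^*(\tau)=1-\frac{\mathbb E[F(\tau+M^*(\tau))]}{F(\infty)}
$$

is continuous and decreases to $0$ as $\tau\to\infty$. If $F(0)=0$, it tends to $1$ as $\tau\to0$. In that case, Theorem 4 determines the minimum age of a source with unrestricted transmission times for every obsolescence budget in $(0,1)$.

In the slotted system, with an error-free channel or unacknowledged erasures, all $N$ sources attain the point $(\omega^*(\tau),\Delta^*(\tau))$ simultaneously for every integer $\tau\ge N$. It suffices to use round-robin with $\tau-N$ idle slots per round.

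## VI. Summary

For i.i.d. network delays, we proved a lower bound on the average age of every stationary causal policy, and periodic transmission attains it. On an error-free channel with finite mean delay, the bound shows that round-robin minimizes age plus wasted network time. For geometric delays, it turns the tradeoff observed in [1] into a sharp inequality. Among feedback-free policies, periodic schedules trace the frontier between age and obsolete fraction for all log-convex delay densities, with or without erasures.

Our result for the age alone is partial, since Theorem 2 needs condition (a) or a large number of sources. We conjecture that round-robin minimizes the average age among feedback-free policies for every $N$, every nonincreasing delay density, and every probability of unacknowledged erasure. We have not proved this.

## Appendix A: Proof of Lemma 2

Condition on the gaps. If a function $g$ on $[0,1]$ has a derivative of bounded variation, then

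$$
g(0)+g'(0)-g(1)=-\int_{(0,1)}(1-\theta)\,dg'(\theta). \tag{16}
$$

Consider the lines $\theta\mapsto s_l(\theta)+D_l$ with $D_l<\infty$. If lines $j<l$ meet in $[0,1]$, then $D_j>0$, and $F$ has no atoms in $(0,\infty)$. Hence, almost surely, no two lines meet at $\theta=0$ and no three lines meet at a common point with $\theta\in[0,1]$.

It follows that $R_m$ has a kink at $\theta$ exactly when some $j$ with $m\le j<n$ satisfies

$$
D_j=B_j(\theta)\qquad\text{and}\qquad D_l>y_{lj}(\theta)\ \text{ for } m\le l<j .
$$

This $j$ is unique, and the slope of $R_m$ drops there by $|B_j'(\theta)|$.

Given $D_{j+1},\dots,D_{n-1}$, the functions $B_j$ and $y_{lj}$ are fixed. For each $\theta$, the second condition then has probability $P_{mj}(\theta)$, independently of $D_j$. A change of variables on each linear piece of $B_j$ gives, for every $h\ge0$,

$$
\mathbb E_{D_j}\Big[\sum_{\theta:\,B_j(\theta)=D_j}h(\theta)\Big]=\int_0^1h(\theta)f(B_j)\,|B_j'|\,d\theta . \tag{17}
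$$

Apply (16) to $M_m$, whose kinks are those of $R_m$. By (17),

$$
\mathbb E\big[M_m(0)+M_m'(0)-M_m(1)\big]=\sum_{j=m}^{n-1}\mathbb E\int_0^1(1-\theta)\,B_j'^{\,2}f(B_j)P_{mj}\,d\theta .
$$

Summing over $m$ proves (8).

For (9), apply (16) to $g=F(B_m(\cdot))$. The function $B_m$ stays in a compact subset of $(0,\infty)$, on which $f$ is Lipschitz. With $f'$ denoting the right derivative,

$$
-dg'=-f'(B_m)B_m'^{\,2}\,d\theta-f(B_m)\,dR_{m+1}' .
$$

At a kink of $R_{m+1}$ caused by $j$, we have $B_m=y_{mj}$. Use (17), sum over $m$, and group the terms by $j$. The left side of (9) becomes $\mathcal I_n[(1-\theta)f(B_j)C_j]$, where

$$
C_j=\kappa+\sum_{m=1}^{j-1}f(y_{mj})P_{m+1,j},\qquad \kappa=-\frac{f'(x)}{f(x)},\qquad x=B_j(\theta).
$$

It remains to show that $C_j\ge r(x)A_j$.

By log-convexity, $-f'(y)\le\kappa f(y)$ for $y\ge x$, so $f+\kappa F$ is nondecreasing on $[x,\infty)$. Letting $y\to\infty$ gives $\kappa\ge f(x)+\kappa F(x)$, that is,

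$$
\kappa\ge r(x). \tag{18}
$$

Hence, for all $y\ge x$,

$$
f(y)+\kappa F(y)\ge f(x)+r(x)F(x)=r(x).
$$

The products $P_{mj}$ satisfy $1=P_{1j}+\sum_{m<j}F(y_{mj})P_{m+1,j}$. Therefore

$$
C_j=\kappa P_{1j}+\sum_{m=1}^{j-1}\big[f(y_{mj})+\kappa F(y_{mj})\big]P_{m+1,j}\ge r(x)A_j .
$$

This proves (9). ∎

## Appendix B: Proof of Lemma 3

The density is nonincreasing. So is the hazard rate, because $r'=r(r-\kappa)\le0$ by (18).

Fix $x>0$. When no argument is shown, $f$, $F$, and $r$ are evaluated at $x$. Put $\eta=F^2/(2f)$. The claim is equivalent to

$$
(1-\eta)\beta\le\alpha r ,
$$

so we may assume $\eta<1$.

*An upper bound on $\beta$.* Add one packet in front of the periodic sequence that defines $M^*$. The new minimizing index is $0$ if the delay of this packet is less than $B^*$, and it is $K+1$ otherwise. It has the same distribution as $K$, so

$$
\mathbb E[K]=\mathbb E[(K+1)\bar F(B^*)] .
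$$

For $b\ge x$, we have $f(b)\le r\bar F(b)$. For $b<x$, we have $f(b)\le r\bar F(b)+f(b)-f$, and

$$
b\,(f(b)-f)\le\int_0^x(f(v)-f)\,dv\le F-xf .
$$

Moreover, $K+1\le B^*$, and a union bound gives $\mathbb P(B^*<x)\le xF$. Therefore

$$
\beta\le r\,\mathbb E[K]+xF\,(F-xf)\le r\alpha+\frac{F^3}{4f}=r\alpha+\frac{\eta F}{2}. \tag{19}
$$

*A lower bound on $\alpha$.* Given $M^*=y$ with $y$ not an integer, $K$ takes the value $l\in\{0,\dots,\lfloor y\rfloor\}$ with probability proportional to $r(y-l)$. These weights are nondecreasing in $l$. If $M^*$ is an integer, then $K=M^*$ almost surely. Hence $\mathbb E[K]\ge\mathbb E[\lfloor M^*\rfloor]/2$, and

$$
2\alpha\ge S:=1+\mathbb E[\lfloor M^*\rfloor]=\sum_{u\ge0}\prod_{l=1}^u\bar F(l).
$$

Let $J$ be the index of the first success in independent trials with success probabilities $F(1),F(2),\dots$. Then

$$
S=\mathbb E[J]=\mathbb E[1/F(J)] .
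$$

Concavity of the distribution function on $(0,\infty)$ gives $F(J)\le F+fJ$. By Jensen's inequality, $S\ge1/(F+fS)$. With $z=FS$, this reads

$$
z+\frac{z^2}{2\eta}\ge1 .
$$

The left side is increasing in $z$. At $z=2\eta(1-\eta)$ it equals $2\eta(1-\eta)(2-\eta)$, which is at most $1$. Thus $z\ge2\eta(1-\eta)$, and so

$$
\alpha F\ge\eta(1-\eta). \tag{20}
$$

Combining (19) and (20), and using $f\le r$, we obtain

$$
(1-\eta)\beta\le(1-\eta)r\alpha+\frac{\alpha F^2}{2}=(1-\eta)r\alpha+\eta f\alpha\le r\alpha .
$$

This proves the lemma. ∎
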